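# The permanental process via integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the McCullagh–Møller formulae for the density and the product densities of the permanental Cox process. This process is driven by the sum of the squares of $k$ independent, zero-mean, real Gaussian processes with a common continuous covariance function on a compact window. An integration by parts in one real variable shows that the relevant expectations obey the row expansion of an $\alpha$-permanent, with $\alpha=k/2$, and both formulae follow by induction. Pairings, cumulants, and determinant expansions are not needed. The same row expansion gives the extension to every $\alpha\ge0$ when the kernel in the density is continuous, symmetric, and nonnegative, with absolutely summable eigenvalues of modulus less than 1.

*Keywords:* Boson process; Cox process; Gaussian integration by parts; product density; weighted permanent

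*2020 Mathematics Subject Classification:* Primary 60G55; Secondary 60G15, 15A15

## 1. Introduction

The likelihood of a Cox process is an average of Poisson likelihoods. If $X$ is a Cox process on a compact window $S\subset\mathbb R^d$ of volume $|S|$, driven by an almost surely integrable random intensity $\Lambda$, then its density with respect to the unit-rate Poisson process and its product densities are

$$
f(\mathbf x)=e^{|S|}\,\mathrm E\Big[e^{-\int_S\Lambda(x)\,dx}\,\Lambda(\mathbf x)\Big],\qquad \rho^{(n)}(\mathbf x)=\mathrm E\,\Lambda(\mathbf x) \tag{1}
$$

(see, e.g. [11]). Here $\mathbf x=(x_1,\dots,x_n)$ and $\Lambda(\mathbf x)=\Lambda(x_1)\cdots\Lambda(x_n)$. The first expectation can seldom be evaluated. This paper concerns a family of models for which it can.

### 1.1. The permanental process

Let $C$ be a real, continuous covariance function on $S$, and let

$$
\Lambda(x)=Z_1(x)^2+\cdots+Z_k(x)^2, \tag{2}
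$$

where the $Z_j$ are independent, zero-mean Gaussian processes with covariance function $C/2$. Put $\alpha=k/2$. Building on the work of Macchi [8] on the boson process, McCullagh and Møller [10, Theorems 1 and 2] proved that

$$
\rho^{(n)}(\mathbf x)=\operatorname{per}_\alpha[C](\mathbf x),\qquad f(\mathbf x)=e^{|S|-\alpha D}\operatorname{per}_\alpha[\tilde C](\mathbf x); \tag{3}
$$

see also Shirai and Takahashi [13]. In (3), $\operatorname{per}_\alpha$ is the weighted permanent defined in Section 1.3, $D=\sum_r\log(1+\lambda_r)$ with $\lambda_r$ the eigenvalues of $C$, and $\tilde C$ is obtained from $C$ by replacing $\lambda_r$ with $\lambda_r/(1+\lambda_r)$. They also showed that, for suitable nonnegative $\tilde C$, the second expression is a probability density for every $\alpha\ge0$ [10, Theorem 3]. We give new proofs of these three theorems under the same hypotheses.

### 1.2. Earlier proofs

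The proofs of (3) that we know follow three routes.

- In [10], the cumulants of $Z_1(x)^2$ are found from the lattice-sum formula for cumulants of products, by counting connected partitions. They are then converted into moments. For the density, the Gaussian measure is changed in all its coordinates and the moment formula is applied to the new field.
- One may instead start from Wick's formula, sort the pairings into cycles, count the pairings that give each cycle, and superpose $k$ copies. The density then needs a further step. See [7, Chapter 14] for the point process, and [12, Section 2.1], [5, Proposition 1.1], and [6, Proposition 35] for versions of the moment calculation.
- In [13], the starting point is the expansion of a power of a determinant in weighted permanents, due to Vere-Jones [14], extended to Fredholm determinants.

Each route first establishes, or quotes, an expansion over all partitions, pairings, or permutations. We avoid this by proving slightly more. One factor $\Lambda(a)$ is replaced by $\sum_jZ_j(a)Z_j(b)$, which permits an induction that removes one point at a time. The exponential weight in (1) is carried through the induction unchanged, so the moments and the density come from the same calculation. The only combinatorial step is the deletion of an element from a cycle.

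The ingredients are not new. Gaussian integration by parts is a standard way to prove Wick's formula, and it underlies the random walk representation of two-point functions in [2]. Moments with two free endpoints are familiar from Dynkin's isomorphism theorem; for $k=1$ and no exponential weight they are computed by pairings in [12, Equation (2.21)]. That $e^{-v^2}$ times a normal density is proportional to a normal density is the key observation in [10, Theorem 2]; we need it for one coordinate at a time only. Lemma 1, below, is a special case of Matsumoto's expansion of the $\alpha$-hafnian [9, Proposition 1 and Remark 1], and its use in Section 3 imitates Fredholm's treatment of the first minor [4]. Our contribution is the proof obtained by matching the integration by parts with this expansion.

### 1.3. Permanents

For real $\alpha$, the $\alpha$-permanent of a square matrix $A$ is $\sum_\sigma\alpha^{\#\sigma}\prod_iA_{i,\sigma(i)}$, where $\sigma$ runs over the permutations of the index set and $\#\sigma$ is the number of cycles [14].

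Let $K$ be any function on $S\times S$. For a list $\mathbf x=(x_1,\dots,x_n)$ of points, with repetitions allowed, let $P(\mathbf x)=\operatorname{per}_\alpha[K](\mathbf x)$ be the $\alpha$-permanent of the matrix $(K(x_i,x_l))$, with $P(\emptyset)=1$. Let $P_{a,b}(\mathbf x)$ be the $\alpha$-permanent of the bordered matrix $(K(u_i,w_l))_{i,l=0}^n$, where $u=(a,x_1,\dots,x_n)$ and $w=(b,x_1,\dots,x_n)$. We write $\mathbf x_{-i}$ for the list $\mathbf x$ with $x_i$ removed.

**Lemma 1.** *The functions $M=P$ and $M_{a,b}=P_{a,b}$ satisfy*

$$
M(\mathbf x)=M_{x_1,x_1}(\mathbf x_{-1})\qquad(n\ge1), \tag{4}
$$

$$
M_{a,b}(\mathbf x)=\alpha K(a,b)\,M(\mathbf x)+\sum_{i=1}^nK(a,x_i)\,M_{x_i,b}(\mathbf x_{-i})\qquad(n\ge0) \tag{5}
$$

*for all $a$, $b$, and $\mathbf x$. Every solution of (4) and (5) has $M(\mathbf x)=M(\emptyset)\operatorname{per}_\alpha[K](\mathbf x)$.*

*Proof.* Equation (4) is immediate. For (5), classify the permutations $\sigma$ of $\{0,\dots,n\}$ by the value of $\sigma(0)$. Those that fix $0$ contribute $\alpha K(a,b)P(\mathbf x)$. If $\sigma(0)=i\ne0$, delete $i$ from its cycle, so that $0$ is now sent to $\sigma(i)$. This is a bijection onto the permutations of $\{0,\dots,n\}\setminus\{i\}$, and it preserves the number of cycles. The term for $\sigma$ is $K(a,x_i)$ times the corresponding term of $P_{x_i,b}(\mathbf x_{-i})$, which proves (5).

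By induction on $n$, the linear equations (4) and (5) determine all values from $M(\emptyset)$. This gives the last assertion. ∎

### 1.4. Outline

Section 2 proves (3), using only Lemma 1 and an integration by parts. Section 3 applies Lemma 1 to the extension to arbitrary $\alpha\ge0$, and is independent of Section 2.

## 2. The permanental Cox process

In this section $k$ is a positive integer and $\alpha=k/2$.

### 2.1. Conditions

Let $S$ be a set, and suppose that

$$
C(x,x')=\sum_r\lambda_re_r(x)e_r(x'),\qquad \lambda_r>0,\qquad \sum_r\lambda_r<\infty, \tag{6}
$$

for finitely or countably many real functions $e_r$, the series converging for all $x,x'\in S$. Let $V_{j,r}\sim N(0,\lambda_r/2)$, $j=1,\dots,k$, be independent, and put

$$
Z_j(x)=\sum_rV_{j,r}e_r(x),\qquad \Gamma=\sum_{j,r}V_{j,r}^2 .
$$

For each $x$, the first series converges almost surely and in mean square; we set $Z_j(x)=0$ where it diverges. The $Z_j$ are independent, zero-mean Gaussian processes with covariance function $C/2$, and $\Lambda$ is given by (2). Since $\mathrm E\,\Gamma=\alpha\sum_r\lambda_r$, the variable $\Gamma$ is almost surely finite.

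The main case is that of [10, Section 2.2], where $S\subset\mathbb R^d$ is compact and $C$ is a continuous covariance function. Discarding a null set if necessary, we take $S$ to be the support of its Lebesgue measure. Mercer's theorem [3] then gives (6), with the $e_r$ continuous and orthonormal in $L^2(S)$. By Fubini's theorem, almost surely the series for $Z_j(x)$ converges for almost all $x$, and its sum then agrees with the sum in $L^2(S)$. Parseval's identity therefore gives $\Gamma=\int_S\Lambda(x)\,dx$ almost surely.

### 2.2. Moments and density

For $t\ge0$, define

$$
\kappa_r=\frac{\lambda_r}{1+t\lambda_r},\qquad C_t(x,x')=\sum_r\kappa_re_r(x)e_r(x').
$$

The series converges absolutely by the Cauchy–Schwarz inequality, because $\kappa_r\le\lambda_r$. Note that $C_0=C$ and $C_1=\tilde C$.

**Theorem 1.** *Under (6), for all $t\ge0$ and all $x_1,\dots,x_n\in S$, distinct or not,*

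$$
\mathrm E\big[e^{-t\Gamma}\Lambda(x_1)\cdots\Lambda(x_n)\big]=\operatorname{per}_\alpha[C_t](x_1,\dots,x_n)\,\prod_r(1+t\lambda_r)^{-\alpha}. \tag{7}
$$

*Proof.* Put $W=e^{-t\Gamma}$ and

$$
M(\mathbf x)=\mathrm E[W\Lambda(\mathbf x)],\qquad M_{a,b}(\mathbf x)=\sum_{j=1}^k\mathrm E[WZ_j(a)Z_j(b)\Lambda(\mathbf x)].
$$

These satisfy (4). All expectations in this proof converge absolutely, since $0\le W\le1$ and Gaussian variables have moments of every order.

Fix $j$ and $r$, and condition on all the coefficients except $v=V_{j,r}$. Then $F=Z_j(b)\Lambda(\mathbf x)$ is a polynomial in $v$, and $\partial Z_j(y)/\partial v=e_r(y)$. The product of $W$ and the density of $v$ is proportional to $e^{-tv^2-v^2/\lambda_r}=e^{-v^2/\kappa_r}$. Integration by parts in $v$ gives

$$
\begin{aligned}
\mathrm E[WV_{j,r}F]&=\frac{\kappa_r}{2}\,\mathrm E\Big[W\frac{\partial F}{\partial v}\Big]\\
&=\frac{\kappa_r}{2}\,e_r(b)\,M(\mathbf x)+\sum_{i=1}^n\kappa_re_r(x_i)\,\mathrm E[WZ_j(x_i)Z_j(b)\Lambda(\mathbf x_{-i})].
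\end{aligned}
$$

Multiply by $e_r(a)$ and sum over $r$ and $j$. On the left, the sum over $r$ passes inside the expectation, because $WF$ is square integrable and the series for $Z_j(a)$ converges in mean square. The result is

$$
M_{a,b}(\mathbf x)=\frac k2\,C_t(a,b)\,M(\mathbf x)+\sum_{i=1}^nC_t(a,x_i)\,M_{x_i,b}(\mathbf x_{-i}).
$$

This is (5) with $K=C_t$, so $M(\mathbf x)=M(\emptyset)\operatorname{per}_\alpha[C_t](\mathbf x)$ by Lemma 1. Finally, by independence and bounded convergence,

$$
M(\emptyset)=\prod_{j,r}\mathrm E\,e^{-tV_{j,r}^2}=\prod_r(1+t\lambda_r)^{-k/2}.\qquad∎
$$

**Corollary 1.** ([10, Theorems 1 and 2].)

*(i) For every real covariance function $C$ and all points $x_1,\dots,x_n$, the intensity (2) satisfies $\mathrm E\,\Lambda(\mathbf x)=\operatorname{per}_\alpha[C](\mathbf x)$.*

*(ii) If $S\subset\mathbb R^d$ is compact and $C$ is continuous, the Cox process driven by (2) has the product densities and the density given in (3).*

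*Proof.* Part (i) involves only finitely many points, and on a finite set (6) is obtained by diagonalizing the covariance matrix. Now take $t=0$ in (7). For (ii), substitute (7) with $t=0$ and $t=1$ into (1). ∎

The same proof covers complex fields. Let the $e_r$ be complex, with $C(x,x')=\sum_r\lambda_re_r(x)\overline{e_r(x')}$ and $C_t$ defined accordingly. Let $V_{j,r}$ be circularly symmetric Gaussian with $\mathrm E|V_{j,r}|^2=\lambda_r$, and use squared moduli in $\Lambda$ and $\Gamma$. With $F=\overline{Z_j(b)}\Lambda(\mathbf x)$, integration by parts reads $\mathrm E[WV_{j,r}F]=\kappa_r\mathrm E[W\,\partial F/\partial\bar v]$, and (7) follows with $\alpha=k$.

## 3. Extension to arbitrary $\alpha\ge0$

### 3.1. Conditions

The hypotheses are now those of [10, Section 3.1], and we write $K$ for $\tilde C$. Thus $\alpha\ge0$, the window $S\subset\mathbb R^d$ is compact, and $K:S\times S\to[0,\infty)$ is continuous and symmetric. Its eigenvalues $\tilde\lambda_r$ may be negative, and they satisfy

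$$
\theta:=\max_r|\tilde\lambda_r|<1,\qquad\sum_r|\tilde\lambda_r|<\infty.
$$

Let $K^l$ denote the $l$th iterated kernel, and define

$$
C=\sum_{l\ge1}K^l,\qquad D=-\sum_r\log(1-\tilde\lambda_r).
$$

The series for $C$ converges uniformly, since $K^l\le|S|(\sup K)^2\theta^{l-2}$ for $l\ge2$.

As in [10], we use the standard trace formula

$$
\tau_l:=\int_SK^l(x,x)\,dx=\sum_r\tilde\lambda_r^{\,l},\qquad l\ge1. \tag{8}
$$

Since $K$ need not be positive semidefinite, we recall the averaging argument for (8) (cf. [1]). Partition $S$, up to a null set, into finitely many cells $B$ of positive volume, and let $\Pi$ be the projection that averages over each cell. If the $e_r$ are orthonormal eigenfunctions of $K$, then

$$
\sum_B\frac1{|B|}\int_{B\times B}K^l(x,y)\,dx\,dy=\sum_r\tilde\lambda_r^{\,l}\,\|\Pi e_r\|^2.
$$

As the largest cell diameter tends to 0, the two sides tend to those of (8), by uniform continuity and dominated convergence respectively.

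It follows from (8) that $|\tau_l|\le\theta^{l-1}\sum_r|\tilde\lambda_r|$ and $D=\sum_{l\ge1}\tau_l/l$.

### 3.2. Density of the extended process

**Theorem 2.** ([10, Theorem 3].) *Under the conditions of Section 3.1,*

$$
f_\alpha(\mathbf x)=e^{|S|-\alpha D}\operatorname{per}_\alpha[K](\mathbf x)
$$

*is a probability density with respect to the unit-rate Poisson process on $S$.*

*Proof.* Put

$$
p_m=\frac1{m!}\int_{S^m}P(\mathbf y)\,d\mathbf y,\qquad q_m(a,b)=\frac1{m!}\int_{S^m}P_{a,b}(\mathbf y)\,d\mathbf y,
$$

with $p_0=1$ and $q_{-1}=0$. As $f_\alpha\ge0$, it suffices to show that $\sum_mp_m=e^{\alpha D}$.

Integrate (5) over $S^m$. The $m$ terms of the sum have equal integrals, so

$$
q_m(a,b)=\alpha K(a,b)\,p_m+\int_SK(a,y)\,q_{m-1}(y,b)\,dy .
$$

Iteration gives $q_m=\alpha\sum_{l=0}^mK^{l+1}p_{m-l}$. Setting $b=a$, integrating over $a$, and using (4), we obtain

$$
(m+1)\,p_{m+1}=\alpha\sum_{l=0}^m\tau_{l+1}\,p_{m-l}. \tag{9}
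$$

The function $g(z)=\exp(\alpha\sum_{l\ge1}\tau_lz^l/l)$ is analytic in a disc of radius greater than 1. It satisfies $g(0)=1$ and $g'(z)=\alpha g(z)\sum_{l\ge0}\tau_{l+1}z^l$. Its Taylor coefficients therefore obey (9), and so they are the $p_m$. Hence $\sum_mp_m=g(1)=e^{\alpha D}$. ∎

### 3.3. Product densities

The next result is quoted in [10] from [13]. It follows from the same calculation with some of the points held fixed.

**Corollary 2.** *Under the conditions of Section 3.1, the process with density $f_\alpha$ has product densities $\operatorname{per}_\alpha[C](\mathbf x)$.*

*Proof.* Define $p_m(\mathbf x)$ and $q_m(a,b;\mathbf x)$ as above, with the concatenated list $(\mathbf x,\mathbf y)$ in place of $\mathbf y$ in the integrands. Put

$$
M(\mathbf x)=\sum_{m\ge0}p_m(\mathbf x),\qquad M_{a,b}(\mathbf x)=\sum_{m\ge0}q_m(a,b;\mathbf x).
$$

These satisfy (4). If $\Phi$ is the unit-rate Poisson process on $S$, the product density is $\mathrm Ef_\alpha(\Phi\cup\mathbf x)=e^{-\alpha D}M(\mathbf x)$.

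Integrating (5) over $\mathbf y$ gives

$$
q_m(a,b;\mathbf x)=\alpha K(a,b)p_m(\mathbf x)+\sum_{i=1}^nK(a,x_i)q_m(x_i,b;\mathbf x_{-i})+\int_SK(a,y)q_{m-1}(y,b;\mathbf x)\,dy,
$$

and iterating in the last term gives

$$
q_m(a,b;\mathbf x)=\sum_{l=0}^m\Big\{\alpha K^{l+1}(a,b)\,p_{m-l}(\mathbf x)+\sum_{i=1}^nK^{l+1}(a,x_i)\,q_{m-l}(x_i,b;\mathbf x_{-i})\Big\}.
$$

All terms are nonnegative, so we may sum over $m$ and rearrange. This yields (5) with $C$ in place of $K$. By Theorem 2, $M(\emptyset)=e^{\alpha D}$, so all the values of $M$ and $M_{a,b}$ are finite by induction on $n$. Lemma 1 now gives $M(\mathbf x)=e^{\alpha D}\operatorname{per}_\alpha[C](\mathbf x)$. ∎
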